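# Repeated Spectrum Auctions With Lifetime-Private Prices and Near-Optimal Single-Price Revenue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectrum is leased for short periods, so the same bidders compete many times and each influences many clearing prices. Repeating a one-shot private auction for $T$ rounds, with the usual composition analysis, costs an additive revenue term of order $\sqrt T$ in every round. We show that no polynomial dependence on $T$ is needed once an arbitrarily small fraction of the revenue is given up. We propose LASER, a **L**ifetime-private **A**uction of **S**p**E**ctrum with near-optimal **R**evenue. Its entire price sequence is $(\epsilon,\delta)$-differentially private with respect to a bidder's entire record, including location, bids, budgets and presence. Under unit-disk interference with $c$ channels and $b$-bit records, on every market fixed in advance, its expected revenue in each round $t$ is at least
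$$(1-\eta)\,OPT_t-\tilde O\big(c\sqrt b/(\eta^3\epsilon)\big).$$
Here $OPT_t$ is that round's optimal single-price revenue, and $\tilde O$ hides polylogarithmic factors. There is no restriction on crowding or turnover. When locations are verifiable, a variant is exactly truthful, with $\eta^4$ in place of $\eta^3$. We also prove that, for small $\eta,\epsilon,\delta$, the factor $\sqrt b/\epsilon$ and a polynomial dependence on $1/\eta$ are necessary. The mechanisms take exponential time, and they protect the prices, not the channel assignments.

**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless Communication

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Spectrum Auction, Differential Privacy, Continual Observation

## 1. INTRODUCTION

A secondary spectrum market sells the same channels again and again. Leases expire, operators enter and leave, and a new price is announced each time. An observer can compare these prices to learn about one operator's business.

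Zhu, Li, Wu, Shin and Chen [1] used this threat to motivate private spectrum auctions. In their example, a bidder leaves between two rounds, and the change in outcome reveals her valuation. Their mechanism DEAR selects a differentially private price and earns $OPT/7$, less a logarithmic term. Its guarantee, however, concerns one round. To protect a bidder who stays for $T$ rounds by composition [25], one must shrink the per-round privacy parameter by about $\sqrt T$. The revenue guarantee becomes $OPT_t/7-\tilde O(\sqrt T/\epsilon)$, which eventually says nothing. Can a market run for a long time, protect each bidder throughout, and still charge nearly the right price in every round?

Interference is what makes this hard. With unlimited supply, sales at a given price are a running count of arrivals and departures, and private counters apply [7, 8]. Under interference, a long-lived bidder adds a sale only when nearby competitors leave room for her, and this can change in every round. Even with one channel and isolated locations, the number of sales is the number of *distinct* occupied locations in a stream with deletions. Tracking that number privately requires polynomial additive error [9]. The best published bound we know with polylogarithmic additive error also loses a polylogarithmic *factor* [10]. In a general unit-disk market, we must track the size of a maximum $c$-colorable subgraph, and any number of bidders may crowd into one region.

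We answer the question affirmatively, without regard to running time. Our contributions are as follows.

- **Near-optimal revenue with lifetime privacy.** LASER runs online and makes the whole price sequence $(\epsilon,\delta)$-private. On every unit-disk market fixed in advance, it earns $(1-\eta)OPT_t-\tilde O(c\sqrt b/(\eta^3\epsilon))$ in expectation in each round (Theorems 2 and 4). If a bidder keeps one bid and budget during one interval of presence, then $b$ is $O(\log T)$ plus the precision of her data. The loss is then polylogarithmic in $T$ and in the number of bidders. Multi-channel bidders with per-round budgets are included.
- **A general query-release theorem.** Suppose that one individual can alter a database row in at most $D$ ways. We answer arbitrary adaptive linear queries with relative error $\eta$ and additive error $\tilde O(\sqrt{\log D}/(\eta\epsilon))$, *however large the finite domain of a row is* (Theorem 1). A row can therefore be the complete history of a region.
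- **Incentives.** With verifiable locations, LASER is approximately truthful (Theorem 3). A variant is exactly truthful in values and budgets, at the cost of another factor $1/\eta$ in the additive loss (Theorem 5).
- **Lower bounds.** For small $\eta,\epsilon,\delta$, every private single-price mechanism has additive loss $\Omega(\min\{1/\eta,T^{1/4}\})$, and also $\Omega(\sqrt J/\epsilon)$ if a bidder can choose her value freely in $J$ rounds (Theorem 6).

As in the analysis of DEAR, the protected output is the price. A bidder's own assignment can still reveal information about her neighbors. Unlike DEAR, our mechanisms are not polynomial-time.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 presents and analyzes LASER. Section 5 makes it exactly truthful. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. RELATED WORK

McSherry and Talwar [5] introduced the exponential mechanism and applied it to pricing. DEAR [1] combined it with a seven-coloring of the plane. Subsequent private spectrum auctions address strategy-proofness with known priors [2], fairness [3] and double auctions [4], each for a single auction. Huang, Liu and Wang [6] use privacy in repeated auctions to learn reserve prices from non-myopic bidders. Their setting has no interference, and their benchmark is not a separately optimized price for every round.

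Privacy under continual observation began with counters [7, 8]. Monotone graph statistics admit small multiplicative and additive error when updates go in one direction [12]. With deletions, Jain et al. [9] proved an additive lower bound of $\Omega(T^{1/4})$ for distinct elements. They also gave upper bounds in terms of how often an element switches, whose constants were improved in [11]. Aamand, Chen and Silwal [10] obtained polylogarithmic multiplicative and additive error, and asked whether a constant factor is possible. Their algorithms are efficient, but concern distinct counts and second moments rather than interference-constrained optima.

Private multiplicative weights [13] answers many linear queries, and PREM [14] achieves relative error. Both have error polynomial in the description length of a row. For us, that length can be proportional to the number of bidders. Neighbor relations given by a graph on the row domain appear in Blowfish privacy [15] and per-attribute privacy [16]. We know of no earlier bound for arbitrary queries that depends on this graph only through its degree.

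We borrow several tools. Our weight update is the Prod rule [17]. Coupling many learners through a fixed point is in the spirit of Blum and Mansour [18]. Charging privacy only for corrections, and only to the individuals involved, follows the sparse vector literature [13, 19, 20]. We also use shifted grids [21], random-sampling auctions [22], reconstruction [23, 9] and fingerprinting [24]. The new ingredients are the smoother of Lemma 1 and the cascade built from it.

## 3. PRELIMINARIES

We describe the repeated auction and then the guarantees we seek.

### 3.1 Auction Model

An auctioneer leases $c$ channels anew in each of $T$ rounds. At most $n$ bidders ever participate. A finite price set $\mathbb P\subset(0,1]$, a finite location set $\mathbb L\subset\mathbb R^2$, and a cap $h\le c$ on the channels per bidder are public.

Interference is a public symmetric relation on $\mathbb L$. Bidders at distance at most $1$ always interfere, and bidders at distance more than $2$ never do. This includes the unit-disk model of [1].

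A bidder's *record* consists of a location and a pair $(v_t,B_t)$ for each round. Here $v_t\in[0,1]$ is her value per channel and $B_t\ge0$ is her budget for that round. The pair $(0,0)$ means that she is absent. Records come from a public finite set $\mathcal R$, which contains the record $\bot$ of a bidder who never appears. We write $b=\log_2|\mathcal R|$.

A *market* is a vector $x\in\mathcal R^n$. It is arbitrary, but does not depend on the mechanism's random choices. The auctioneer learns $(v_t,B_t)$ only in round $t$, and learns a location when its bidder first appears.

At price $\rho$, a bidder's *demand* in round $t$ is $\min\{h,\lfloor B_t/\rho\rfloor\}$ if $v_t\ge\rho$, and $0$ otherwise. An *allocation* gives each bidder a set of channels no larger than her demand, with disjoint sets for interfering bidders. The *capacity* $K_t(x,\rho)$ is the largest total size of an allocation. The benchmark is
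$$OPT_t=\max_{\rho\in\mathbb P}\ \rho\,K_t(x,\rho).$$

A single-price mechanism announces $\rho_t\in\mathbb P$, chooses an allocation, and charges $\rho_t$ per channel. Its revenue is $REV_t$. A bidder who receives $y$ channels has utility $(v_t-\rho_t)y$ if $\rho_ty\le B_t$, and $-\infty$ otherwise. Utilities add over rounds. The cases $h=1$ and $h=c$ correspond to the two models of [1].

### 3.2 Related Solution Concepts

**DEFINITION 1.** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all neighboring inputs $x,x'$ and all events $S$,*
$$\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta.$$
*An auction is $(\epsilon,\delta)$-lifetime private if this holds for the output $(\rho_1,\dots,\rho_T)$, where neighboring markets differ in one whole record.*

**DEFINITION 2.** *An auction is exactly truthful if, for every outcome of its random choices and all fixed records of the others, no bidder gains by reporting a different record with the same location.*

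In Sections 4 and 5 we assume $\epsilon,\eta\in(0,1]$ and $\delta\in(0,1/2]$. We write
$$L=\ln\big(2ncT|\mathbb P||\mathbb L|/\delta\big),$$
and $\tilde O$ hides powers of $L$.

## 4. LASER

### 4.1 Design Rationale

LASER estimates the capacity at every price and announces the price with the highest estimated revenue. Three ideas make the estimates private.

**(1) Spatial decomposition.** After a few strips of the plane are removed, the capacity is a sum of bounded contributions from separate boxes. A bidder affects only her own box, but may do so in all $T$ rounds.

**(2) Stable substitutes.** We replace a box's contribution by a substitute. Every possible history of a box runs an online learner, whose advisers are its true contribution and the *substitutes of the neighboring histories*. Two neighbors thus have small regret against each other. A small quadratic penalty turns these two regret bounds into a bound on their total squared disagreement, independent of $T$.

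**(3) Cascaded corrections.** The sum of the substitutes can drift, so public correction signals steer it back. Computing these signals from the true data would leak too much. Instead we compute them from a second layer of substitutes, which is steered by a third, and so on. Each layer needs at most half as much correction as the one it steers. After logarithmically many layers, no correction is needed.

### 4.2 Design Details

**Step 1: Partition into Boxes**

This step is performed once. Let $\kappa=\lceil4/\eta\rceil$, and choose $i_0,j_0$ uniformly from $\{0,\dots,\kappa-1\}$. Tile the plane by the squares $[2i,2i+2)\times[2j,2j+2)$. Remove the tiles with $i\equiv i_0$ or $j\equiv j_0\pmod\kappa$. The remaining tiles form *boxes* of $(\kappa-1)^2$ tiles each.

**Property 1.** Bidders in different boxes do not interfere, and each location is removed with probability at most $2/\kappa$.

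**Property 2.** The bidders of one box have capacity at most $r=9c\kappa^2$.

Property 1 is immediate from the construction. For Property 2, cut each tile into nine squares of side $2/3$. Each has diameter below $1$, so it can use each channel only once.

Let $X=\mathcal R^n$. For each box $u$ that meets $\mathbb L$, let $x_u\in X$ be the market with all records outside $u$ replaced by $\bot$. Pad this list with empty markets to obtain $m=|\mathbb L|$ *rows*. Define
$$g_{t,\rho}(\cdot)=\min\{1,K_t(\cdot,\rho)/r\},\qquad K^\circ_t(\rho)=r\sum_{u=1}^m g_{t,\rho}(x_u).$$
By the two properties, $K_t^\circ(\rho)$ is the capacity of the bidders who lie in boxes. Restricting an optimal allocation to them gives
$$K_t^\circ(\rho)\le K_t(x,\rho),\qquad E[K_t^\circ(\rho)]\ge(1-\eta/2)K_t(x,\rho).\tag{1}$$

**Step 2: Private Estimation**

We describe the estimator in general terms. Let $X$ be any finite set, and let $\Phi$ be a family of $D\ge1$ maps from $X$ to itself. Call $x,x'\in X$ *adjacent* if $x'=\phi(x)$ and $x=\phi'(x')$ for some $\phi,\phi'\in\Phi$. Two databases in $X^m$ are neighbors if they differ only in one row, and the two versions of that row are adjacent. Up to $M$ queries $g:X\to[0,1]$ arrive one at a time. The true answer to $g$ is $F(g)=\sum_u g(x_u)$.

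*The smoother.* Fix $0<\gamma\le1/20$. A smoother stores, for every $x\in X$, positive weights that sum to one. Initially
$$w_{x,0}=1-\frac1{2m},\qquad w_{x,\phi}=\frac1{2mD}\quad(\phi\in\Phi).$$
In each step it receives a function $f:X\to[0,1]$ and outputs the function $p$ satisfying
$$p(x)=w_{x,0}f(x)+\sum_{\phi\in\Phi}w_{x,\phi}\,p(\phi(x))\qquad(x\in X).\tag{2}$$
The right side defines a contraction of $[0,1]^X$ in the maximum norm, so $p$ exists and is unique.

The smoother then receives feedback $\sigma\in\{-1,0,1\}$ and $a\in\{0,1\}$, with $|\sigma|\le a$. It sets $z(x)=\gamma\sigma-4\gamma^2a\,p(x)$ and updates
$$\begin{aligned}
w_{x,0}&\leftarrow w_{x,0}\big[1+z(x)\big(f(x)-p(x)\big)\big],\\
w_{x,\phi}&\leftarrow w_{x,\phi}\big[1+z(x)\big(p(\phi(x))-p(x)\big)\big].
\end{aligned}\tag{3}$$
Since $|z(x)|\le1.2\gamma a$, the weights stay positive. By (2), they still sum to one. A smoother never sees the database.

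*The cascade.* Given $\eta,\epsilon,\delta$ and a failure probability $\beta\in(0,1]$, set
$$k=\lceil\log_2(2mM)\rceil,\qquad\gamma=\frac{\eta}{102k},\qquad V=\frac{2\ln(2mD)}{\gamma^2},$$
$$s=\frac{20\sqrt{kV\ln(1/\delta)}+64\ln(1/\delta)}{\epsilon},\qquad\Lambda=\ln\frac{8mMk}{\beta},\qquad\tau=s\Lambda.$$
Algorithm 1 chains $k$ smoothers. If $H_{\ell-1}$ and $H_\ell$ are the sums at two consecutive layers, the score of a signal $\sigma\in\{-1,0,1\}$ is
$$\theta_\ell(\sigma)=\frac{\sigma(H_{\ell-1}-H_\ell)-|\sigma|\big(17\gamma(H_{\ell-1}+H_\ell)+2\tau\big)}{s}.\tag{4}$$

**Algorithm 1: Cascade Estimator**

Initialize smoothers $1,\dots,k$ once. For each query $g$, repeat the following *step* until $g$ is answered.

1. Set $p_0=g$. For $\ell=1,\dots,k$, let $p_\ell$ be the output of smoother $\ell$ on input $p_{\ell-1}$.
2. Compute $H_\ell=\sum_u p_\ell(x_u)$ for $\ell=0,\dots,k$.
3. Independently for $\ell=1,\dots,k$, draw $\sigma_\ell$ with probability proportional to $e^{\theta_\ell(\sigma_\ell)}$.
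4. If $\sigma_1=\dots=\sigma_k=0$, set $\sigma_{k+1}=1$ and answer $H_k+\mathcal N(0,s^2)$. Otherwise set $\sigma_{k+1}=0$.
5. Give each smoother $\ell$ the feedback $\sigma_\ell$ and $a_\ell=\max\{|\sigma_\ell|,|\sigma_{\ell+1}|\}$.
6. If $\sigma_1\ne0$, or if $2mM$ steps have been made in total, *abort* and answer $0$ to all unanswered queries.

LASER runs one copy of Algorithm 1 on the rows from Step 1. The family $\Phi$ consists of the $D=n|\mathcal R|$ maps that overwrite one specified bidder's record with one specified record. The parameters $(\eta,\epsilon,\delta,\beta)$ of the estimator are set to $(\eta/4,\epsilon/2,\delta/3,1/(nc))$, and $M=T|\mathbb P|$. In round $t$, LASER asks $g_{t,\rho}$ for every $\rho\in\mathbb P$ and multiplies the answer by $r$ to obtain $\widehat K_t(\rho)$.

**Step 3: Price Selection and Channel Allocation**

LASER announces a price $\rho_t$ that maximizes $\rho\widehat K_t(\rho)$. It then selects a largest allocation at that price among all bidders, including those in removed tiles. Ties between allocations are broken by a fixed order that does not depend on the reports.

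### 4.3 Analysis of the Estimator

**THEOREM 1.** *For every finite $X$ and every family $\Phi$ of $D$ maps, Algorithm 1 is $(\epsilon,\delta)$-differentially private under the neighbor relation of Step 2, even for adaptively chosen queries. With probability at least $1-\beta$, every query $g$ is answered within $\eta F(g)+A$, where*
$$A=9k\tau=O\!\left(\frac{\sqrt{\ln(2mD)}}{\eta\epsilon}\,\ln^4\frac{2mM}{\beta\delta}\right).$$

The proof uses two lemmas. The first is deterministic.

**LEMMA 1.** *Run a smoother on any finite sequence of inputs and feedback. The following hold, with all sums taken over the steps.*

*(Stability) For all adjacent $x,x'$,*
$$\sum a\,\big(p(x')-p(x)\big)^2\le \frac{2\ln(2mD)}{\gamma^2}.$$

*(Fidelity) For all $x$,*
$$\sum\sigma\big(f(x)-p(x)\big)\le\frac1{\gamma m}+\gamma\sum\Big[2|\sigma|\big(f(x)+p(x)\big)+5a\,p(x)\Big].$$

**PROOF.** Every weight stays at most one, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So if a weight starts at $w$ and is multiplied by successive factors $1+y$, then
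$$\sum(y-y^2)\le\ln(1/w).\tag{5}$$

For stability, let $x'=\phi(x)$, $x=\phi'(x')$ and $\Delta=p(x')-p(x)$. Apply (5) to $w_{x,\phi}$ and to $w_{x',\phi'}$, and add the results:
$$\sum\Big[\big(z(x)-z(x')\big)\Delta-\big(z(x)^2+z(x')^2\big)\Delta^2\Big]\le2\ln(2mD).$$
The signal $\sigma$ cancels in the difference, leaving $z(x)-z(x')=4\gamma^2a\Delta$. Also, $z(x)^2+z(x')^2\le3\gamma^2a$. Each summand is therefore at least $\gamma^2a\Delta^2$, which proves stability.

For fidelity, omit the argument $x$ and write $d=f-p$. Applying (5) to $w_{x,0}$ gives
$$\sum(zd-z^2d^2)\le-\ln\big(1-\tfrac1{2m}\big)\le\frac1m.$$
Since $d\le1$, we have $zd\ge\gamma\sigma d-4\gamma^2ap$. If $\sigma\neq0$, then $z^2d^2\le2\gamma^2(f+p)$. If $\sigma=0$, then $z^2d^2\le16\gamma^4ap\le\gamma^2ap$. Substituting these bounds and dividing by $\gamma$ proves the claim. □

The second lemma lets us charge privacy only for nonzero signals.

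**LEMMA 2.** *Let $P,P'$ be distributions on $\{-1,0,1\}$ proportional to $e^{\theta}$ and $e^{\theta'}$, where $|\theta(\sigma)-\theta'(\sigma)|\le\nu|\sigma|$. If $\lambda\ge1$ and $\lambda\nu\le1/8$, then*
$$E_{\sigma\sim P}\left[\Big(\frac{P(\sigma)}{P'(\sigma)}\Big)^{\lambda}e^{-4\lambda^2\nu^2|\sigma|}\right]\le1.$$

**PROOF.** Put $Y=\theta(\sigma)-\theta'(\sigma)$ and $q=P(\sigma\ne0)$. Then $P(\sigma)/P'(\sigma)=e^Y\,E[e^{-Y}]$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$E[e^{-Y}]\le\exp\big(-E[Y]+\nu^2q\big).$$
The variable $\lambda Y-4\lambda^2\nu^2|\sigma|$ has absolute value at most $1.5\lambda\nu|\sigma|$. The same inequality therefore gives
$$E\big[e^{\lambda Y-4\lambda^2\nu^2|\sigma|}\big]\le\exp\big(\lambda E[Y]-4\lambda^2\nu^2q+2.25\lambda^2\nu^2q\big).$$
Multiply this by the $\lambda$-th power of the previous bound. The resulting exponent is $(\lambda-1.75\lambda^2)\nu^2q\le0$. □

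**PROOF OF THEOREM 1.**

*Privacy.* We show that the transcript of all signals and answers is private. Fix any random choices of the party asking the queries. The transcript before a step then determines the functions $p_0,\dots,p_k$ of that step.

Consider neighboring databases whose differing rows are $x$ and $x'$. After a common transcript, their values of $H_\ell$ differ by $\Delta_\ell=p_\ell(x')-p_\ell(x)\in[-1,1]$. By (4), their scores differ by at most $\nu_\ell|\sigma|$, where
$$\nu_\ell=2\big(|\Delta_{\ell-1}|+|\Delta_\ell|\big)/s\le4/s.$$
Let $\lambda=2\ln(1/\delta)/\epsilon\ge1$. Since $s\ge32\lambda$, Lemma 2 applies to every signal. For a Gaussian answer, the $\lambda$-th moment of the likelihood ratio is
$$\exp\big(\lambda(\lambda+1)\Delta_k^2/(2s^2)\big)\le\exp(\lambda^2\Delta_k^2/s^2).$$

Let $Z$ be the log-likelihood ratio of the whole transcript, and let
$$C=\lambda^2\sum_{\text{steps}}\Big[\sum_{\ell=1}^k4\nu_\ell^2|\sigma_\ell|+\sigma_{k+1}\Delta_k^2/s^2\Big].$$
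There are at most $2mM$ steps. Taking conditional expectations one draw at a time, under the first database, gives $E[e^{\lambda Z-C}]\le1$.

We now bound $C$ on every transcript. Since $\nu_\ell^2\le8(\Delta_{\ell-1}^2+\Delta_\ell^2)/s^2$,
$$C\le\frac{32\lambda^2}{s^2}\sum_{\text{steps}}\Big[|\sigma_1|\Delta_0^2+\sum_{\ell=1}^k\big(|\sigma_\ell|+|\sigma_{\ell+1}|\big)\Delta_\ell^2\Big].$$
By the abort rule, the first term sums to at most one. For each $\ell\geq 1$ we have $|\sigma_\ell|+|\sigma_{\ell+1}|\le2a_\ell$, so stability bounds the contribution of layer $\ell$ by $2V$. Hence, by the choice of $s$,
$$C\le\frac{32\lambda^2(1+2kV)}{s^2}\le\frac{96\lambda^2kV}{s^2}\le\frac{\lambda\epsilon}2.$$
Markov's inequality gives $\Pr[Z>\epsilon]\le e^{-\lambda\epsilon/2}=\delta$. This implies $(\epsilon,\delta)$-differential privacy.

*Good draws.* Call a signal good if its score is within $\Lambda$ of the largest of the three scores. Call a Gaussian noise value good if its magnitude is at most $\tau$. Since $\Lambda\ge2$, each draw is bad with conditional probability at most $2e^{-\Lambda}$. There are at most $2mMk+M$ draws, so all are good with probability at least $1-\beta$. Assume this from now on. Because $\theta_\ell(0)=0$, for $1\le\ell\le k$ we have
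$$\sigma_\ell\ne0\ \Longrightarrow\ \sigma_\ell(H_{\ell-1}-H_\ell)\ge17\gamma(H_{\ell-1}+H_\ell)+\tau,\tag{6}$$
$$\sigma_\ell=0\ \Longrightarrow\ |H_{\ell-1}-H_\ell|\le17\gamma(H_{\ell-1}+H_\ell)+3\tau.\tag{7}$$

*The algorithm does not abort.* Put $H_{k+1}=0$. Summing over all steps that are executed, define
$$N_\ell=\sum|\sigma_\ell|,\qquad W_\ell=\sum|\sigma_\ell|(H_{\ell-1}+H_\ell)\qquad(1\le\ell\le k+1).$$
At most $M$ steps produce an answer, so $W_{k+1}\le mM$.

Fix $\ell\le k$, and add the fidelity bounds of smoother $\ell$ over the $m$ rows. Using (6) on the left and $a_\ell\le|\sigma_\ell|+|\sigma_{\ell+1}|$ on the right, we obtain
$$17\gamma W_\ell+\tau N_\ell\le\frac1\gamma+7\gamma W_\ell+5\gamma W_{\ell+1}.$$
Our parameters satisfy $\tau\ge2/\gamma$. If $N_\ell\ge1$, it follows that
$$10\gamma W_\ell+N_\ell/\gamma\le5\gamma W_{\ell+1}.\tag{8}$$
If $N_\ell=0$, then $W_\ell=0$ and (8) holds trivially. Thus $W_\ell\le W_{\ell+1}/2$, and
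$$N_\ell\le5\gamma^2W_{\ell+1}\le 2^{\ell-k}\,mM/80.$$
Since $2^k\ge2mM$, this gives $N_1=0$. The number of steps is at most
$$M+\sum_{\ell\le k}N_\ell\le M+mM/40<2mM.$$
Neither abort condition is met.

*Accuracy.* When $g$ is answered, (7) holds at every layer and $H_0=F(g)$. Since $17\gamma\le1/4$, inequality (7) implies
$$|H_\ell-H_{\ell-1}|\le51\gamma H_{\ell-1}+4\tau.$$
Consequently,
$$|H_\ell-H_0|\le(1+51\gamma)|H_{\ell-1}-H_0|+51\gamma H_0+4\tau.$$
As $51\gamma k=\eta/2$, induction yields
$$|H_k-H_0|\le ke^{\eta/2}(51\gamma H_0+4\tau)\le\eta H_0+8k\tau.$$
The Gaussian noise adds at most $\tau$. Finally, $k$, $\Lambda$ and $\ln(1/\delta)$ are all $O(\ln(2mM/(\beta\delta)))$, which gives the stated order of $A$. □

### 4.4 Analysis of the Auction

We treat privacy, incentives and revenue in turn.

**THEOREM 2.** *LASER can be run online and is $(\epsilon,\delta)$-lifetime private.*

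**PROOF.** Call two markets $t$-equivalent if the auctioneer's observations of them agree through round $t$. Overwriting a record preserves this equivalence, and so does restricting a market to a box. All queries asked through round $t$ are constant on equivalence classes.

Suppose that a smoother's weights and input are constant on these classes. The contraction in (2) then maps class-constant functions to class-constant functions, so its fixed point is class-constant. By (3), so are the new weights. Induction over steps and layers shows that every $p_\ell$ used through round $t$ is class-constant. The auctioneer can therefore compute $H_\ell$ from any market consistent with its observations.

For privacy, fix the partition, which is independent of the market. Replacing a record by $\bot$, or $\bot$ by a record, moves at most one row to an adjacent row. Any change of one record consists of at most two such replacements. Applying Theorem 1 twice gives privacy parameters $\epsilon$ and $(1+e^{\epsilon/2})\delta/3\le\delta$. The prices are functions of the estimator's answers. □

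**THEOREM 3.** *Fix the other bidders' records. Let $U$ be a bidder's total utility when she is truthful, and let $U'$ be her total utility when she reports another record with the same location. Then $U\ge0$ and*
$$E[U']\le e^\epsilon E[U]+\delta hT.$$

We first show that misreporting is useless at a fixed price.

**LEMMA 3.** *Fix a round, its price, and the reports of the others. Under the allocation rule of Step 3, reporting her true value and budget maximizes a bidder's utility, and this utility lies in $[0,h]$.*

**PROOF.** The range is immediate from the definition of demand. Let $d,d'$ be her true and reported demands, and let $y,y'$ be the corresponding numbers of channels received. The two sets of feasible allocations are nested, and Step 3 maximizes the same total order over each.

- **Case 1: $d'\le d$.** Either the two allocations coincide, or $y>d'\ge y'$. In the latter case $v_t\ge\rho_t$, so receiving fewer channels does not help.
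- **Case 2: $d'>d$.** Either the two allocations coincide, or $y'>d$. In the latter case, since $y'\le h$, either $v_t<\rho_t$ or $\rho_ty'>B_t$. Her utility is then negative. □

**PROOF OF THEOREM 3.** Let $G(\rho_1,\dots,\rho_T)\in[0,hT]$ be her utility from truthful bidding at the given prices. By Lemma 3, $U'$ is at most $G$ evaluated at the prices produced by her misreport. Applying Theorem 2 to the events $\{G>y\}$ and integrating over $y\in[0,hT]$ proves the claim. □

**THEOREM 4.** *For every market and every round $t$, LASER satisfies*
$$E[REV_t]\ge(1-\eta)\,OPT_t-O\!\left(\frac{c\,L^4\sqrt{b+L}}{\eta^3\epsilon}\right).$$

**PROOF.** Let $\rho^*$ attain $OPT_t$. Suppose that $|\widehat K_t(\rho)-K_t^\circ(\rho)|\le\zeta K_t^\circ(\rho)+\Gamma$ for all $\rho$. Since prices are at most one,
$$(1+\zeta)\rho_tK_t^\circ(\rho_t)+\Gamma\ \ge\ \rho_t\widehat K_t(\rho_t)\ \ge\ \rho^*\widehat K_t(\rho^*)\ \ge\ (1-\zeta)\rho^*K_t^\circ(\rho^*)-\Gamma.$$
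Hence
$$\rho_tK_t^\circ(\rho_t)\ge(1-2\zeta)\rho^*K_t^\circ(\rho^*)-2\Gamma.\tag{9}$$

For every partition, Theorem 1 provides $\zeta=\eta/4$ and $\Gamma=rA$, except with probability $1/(nc)$. Since $OPT_t\le nc$, the failure event costs at most one in expectation. By (1), $REV_t\ge\rho_tK_t^\circ(\rho_t)$, and averaging over the partition gives
$$E[REV_t]\ge(1-\eta/2)^2\,OPT_t-2rA-1.$$
Finally, $r=O(c/\eta^2)$ and $\ln(2mD)\le b+L$, so $A=O(L^4\sqrt{b+L}/(\eta\epsilon))$. □

## 5. EXTENSION TO EXACT TRUTHFULNESS

By Lemma 3, a bidder can gain only by moving prices. We remove this possibility by random sampling [22]. We sample whole boxes, because capacity is additive over boxes but not over bidders.

Let $\eta'=\eta/6$. Extended LASER runs LASER with parameter $\eta'$ and the following changes.

**Step 1.** Each box independently becomes a *reference box* with probability $\eta'$.

**Step 2.** The rows of all other boxes are replaced by empty markets.

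**Step 3.** Bidders in reference boxes are excluded from the allocation in every round.

**THEOREM 5.** *Extended LASER is online, $(\epsilon,\delta)$-lifetime private and exactly truthful. A truthful bidder has nonnegative utility and stays within her budgets. For every market and every round $t$,*
$$E[REV_t]\ge(1-\eta)\,OPT_t-O\!\left(\frac{c\,L^4\sqrt{b+L}}{\eta^4\epsilon}\right).$$

**PROOF.** The proof of Theorem 2 applies once the reference boxes are fixed. A bidder in a reference box has utility zero whatever she reports. Any other bidder has no effect on prices, so Lemma 3 applies in each round.

For revenue, fix the partition and the round, and omit the index $t$ from capacities. Let $K^{\rm ref}(\rho)$ be the capacity of the reference boxes. It is a sum of independent variables in $[0,r]$, with mean $\eta'K^\circ(\rho)$ and variance at most $r\eta'K^\circ(\rho)$. Put $y=\ln(2nc|\mathbb P|)$. By Bernstein's inequality, except with probability $1/(nc)$, every price satisfies
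$$|K^{\rm ref}-\eta'K^\circ|\le\sqrt{2r\eta'K^\circ y}+ry\le\eta'^2K^\circ+2ry/\eta'.$$
In particular, $K^{\rm ref}\le2\eta'K^\circ+2ry/\eta'$.

Except with a further probability $1/(nc)$, Theorem 1 gives $|\widehat K-K^{\rm ref}|\le\eta'K^{\rm ref}/4+rA$. Combining these bounds,
$$|\widehat K/\eta'-K^\circ|\le1.5\eta'K^\circ+\Gamma,\qquad\text{where }\Gamma=3ry/\eta'^2+rA/\eta'.$$
Scaling the estimates does not change the selected price, so (9) applies with $\zeta=1.5\eta'$. The non-reference boxes alone have capacity $K^\circ-K^{\rm ref}$. Therefore
$$REV_t\ge(1-2\eta')\rho_tK^\circ(\rho_t)-\Gamma\ge(1-5\eta')\rho^*K^\circ(\rho^*)-3\Gamma.$$
Accounting for the two failure events and using (1), we get
$$E[REV_t]\ge(1-6\eta')OPT_t-3\Gamma-2.$$
The bounds on $r$ and $A$ give the stated order for $\Gamma$. □

## 6. LOWER BOUNDS

We evaluate the guarantee against what any private single-price mechanism can achieve. The following bounds hold even if the mechanism sees the whole market in advance and has no incentive constraints.

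**THEOREM 6.** *Let $c=h=1$ and $\mathbb P=\{1/2,1\}$, with unit-disk interference. Let $T\ge4$, $0\le\eta\le1/200$, $0<\epsilon\le1/10$ and $\delta\le\epsilon/(5\sqrt T)$. Say that a mechanism has loss $\alpha$ if $E[REV_t]\ge(1-\eta)OPT_t-\alpha$ for all markets and rounds.*

*(a) There is a model with $n,|\mathbb L|,|\mathcal R|$ polynomial in $T$, in which each bidder has one value and one interval of presence, where every $(\epsilon,\delta)$-lifetime private single-price mechanism has $\alpha=\Omega(\min\{1/\eta,T^{1/4}\})$.*

*(b) For every $2\le J\le T$, there is a model with $n=|\mathbb L|\le\sqrt J/\epsilon$ and $b\le J+\log_2n+1$ where every such mechanism has $\alpha=\Omega(\sqrt J/\epsilon)$.*

**PROOF.** In both parts, distinct locations are more than $2$ apart, and every present bidder has budget $1$.

*(a)* Let $q$ be the largest even integer not exceeding $\min\{\sqrt T,(128\eta)^{-2}\}$. Then $q\ge2$. Draw $\xi,y_1,\dots,y_T$ independently and uniformly from $\{\pm1\}^q$. For each $j\le q$ there are two locations, $(j,+1)$ and $(j,-1)$. The market contains:

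- for each $j$, a permanent bidder of value $1$ at $(j,\xi_j)$;
- for each $j$ and $t$, a bidder of value $1$ at $(j,y_{tj})$, present only in round $t$;
- $3q/2$ permanent bidders of value $1/2$, at further distinct locations.

Let $S_t=\langle\xi,y_t\rangle$. The best revenues at prices $1$ and $1/2$ are $3q/2-S_t/2$ and $3q/2-S_t/4$, respectively. In particular, $OPT_t\le2q$. Set $o_t=1$ if $\rho_t=1/2$, and $o_t=-1$ otherwise. Then
$$OPT_t-REV_t\ge(|S_t|-o_tS_t)/8.$$

Suppose that $\alpha\le\sqrt q/64$. Then $2\eta q+\alpha\le\sqrt q/32$. Hölder's inequality gives $E|S_t|\ge(E S_t^2)^{3/2}/(ES_t^4)^{1/2}\ge\sqrt{q/3}$. Hence $E[o_tS_t]\ge0.32\sqrt q$. With $Z=\sum_to_ty_t$, this means
$$E\langle\xi,Z\rangle\ge0.32\,T\sqrt q.\tag{10}$$

Next we bound $Z$. Let $Q=\sum_ty_ty_t^\top$. Then
$$\|Z\|_2^2\le T\lambda_{\max}(Q)\le T\big(T+\|Q-TI\|_F\big).$$
Since $E\|Q-TI\|_F\le q\sqrt T\le T$, we have $E\|Z\|_2^2\le2T^2$, and so $E\|Z\|_1\le T\sqrt{2q}$.

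Condition on all the $y_t$ and on all bits of $\xi$ except $\xi_j$. Flipping $\xi_j$ changes one record, and $Z_j\in[-T,T]$ is a function of the prices. Applying privacy to the positive and negative parts of $Z_j$ gives
$$E[\xi_jZ_j]\le(e^\epsilon-1)E|Z_j|+\delta T.$$
Summing over $j$, we obtain
$$E\langle\xi,Z\rangle\le(e^\epsilon-1)T\sqrt{2q}+\delta Tq\le0.25\,T\sqrt q.$$
This contradicts (10). Hence $\alpha>\sqrt q/64$.

*(b)* Take $n=\lfloor\sqrt J/(13\epsilon)\rfloor\ge1$ bidders at distinct locations, present in rounds $1,\dots,J$. Draw independent uniform $\mu_t\in[-1,1]$. Given these, draw independent signs $\xi_{jt}$ with mean $\mu_t$. In round $t$, bidder $j$ has value $1$ if $\xi_{jt}=1$, and value $1/2$ otherwise.

Let $S_t=\sum_j\xi_{jt}$. The best revenues at prices $1$ and $1/2$ are $(n+S_t)/2$ and $n/2$. Now set $o_t=1$ if $\rho_t=1$, and $o_t=-1$ otherwise. Then $OPT_t\le n$ and
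$$OPT_t-REV_t\ge(|S_t|-o_tS_t)/4.$$
Suppose that $\alpha\le n/20$, so that $\eta n+\alpha\le n/16$. Since $E|S_t|\ge nE|\mu_t|=n/2$, we get $E[o_tS_t]\ge n/4$.

Let $\psi(\mu)=E[o_t\mid\mu_t=\mu]$. Differentiating the product distribution of the signs gives
$$(1-\mu^2)\psi'(\mu)=E[o_t(S_t-n\mu)\mid\mu_t=\mu].$$
Integration by parts yields $E[o_t(S_t-n\mu_t)]=2E[o_t\mu_t]$. It follows that
$$E[o_t(S_t-n\mu_t)]=\frac{2}{n+2}E[o_tS_t]\ge\frac16.$$
Thus the variables $Z_j=\sum_{t\le J}o_t(\xi_{jt}-\mu_t)$ satisfy $\sum_jE[Z_j]\ge J/6$.

Define $Z_j'$ by the same formula, but with prices from a market in which bidder $j$'s signs are independently redrawn given the $\mu_t$. Conditional on these prices and the $\mu_t$, the terms of $Z_j'$ are independent, centered, and of variance at most one. So its positive and negative parts have equal expectations, each at most $\sqrt J/2$. Both $Z_j$ and $Z_j'$ lie in $[-2J,2J]$, and privacy gives
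$$E[Z_j]\le(e^\epsilon-e^{-\epsilon})\sqrt J/2+4\delta J\le2\epsilon\sqrt J.$$
Therefore $n\ge\sqrt J/(12\epsilon)$, a contradiction. Hence $\alpha>n/20$. □

Part (a) shows that a polylogarithmic additive loss is impossible at ratio exactly one. Part (b) shows that, for one channel, fixed small $\eta$ and inverse-polynomial $\delta$, the factor $\sqrt b/\epsilon$ in Theorems 4 and 5 is optimal up to logarithmic factors.

## 7. CONCLUSION

A repeated unit-disk spectrum auction can make its whole price history private for every bidder and still earn, in expectation, a $1-\eta$ fraction of each round's optimal single-price revenue, less an additive term. When records are short, that term is polylogarithmic in the horizon and in the number of bidders. The reason is that the error of private query release can be bounded in terms of how many ways one individual can change a row, however large the row itself is.

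Two questions remain open. Our smoother stores weights for every possible market, and we do not know whether the same guarantee is possible in polynomial time. We also do not know the correct dependence on $\eta$, which lies between $1/\eta$ and $1/\eta^3$.

## 8. REFERENCES

[1] R. Zhu, Z. Li, F. Wu, K. G. Shin, and G. Chen, "Differentially private spectrum auction with approximate revenue maximization," in *MobiHoc'14*, 2014.

[2] R. Zhu and K. G. Shin, "Differentially private and strategy-proof spectrum auction with approximate revenue maximization," in *INFOCOM'15*, 2015.

[3] C. Wu, Z. Wei, F. Wu, and G. Chen, "DIARY: A differentially private and approximately revenue maximizing auction mechanism for secondary spectrum markets," in *GLOBECOM'14*, 2014.

[4] Z. Chen, T. Ni, H. Zhong, S. Zhang, and J. Cui, "Differentially private double spectrum auction with approximate social welfare maximization," *IEEE Transactions on Information Forensics and Security*, 2019.

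[5] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS'07*, 2007.

[6] Z. Huang, J. Liu, and X. Wang, "Learning optimal reserve price against non-myopic bidders," arXiv:1804.11060, 2018.

[7] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *STOC'10*, 2010.

[8] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Transactions on Information and System Security*, 2011.

[9] P. Jain, I. Kalemaj, S. Raskhodnikova, S. Sivakumar, and A. Smith, "Counting distinct elements in the turnstile model with differential privacy under continual observation," in *NeurIPS'23*, 2023.

[10] A. Aamand, J. Y. Chen, and S. Silwal, "Skirting additive error barriers for private turnstile streams," arXiv:2602.10360, 2026.

[11] J. D. Andersson, P. Jain, and S. Sivakumar, "Improved accuracy for private continual cardinality estimation in fully dynamic streams via matrix factorization," arXiv:2601.02257, 2026.

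[12] H. Fichtenberger, M. Henzinger, and L. Ost, "Differentially private algorithms for graphs under continual observation," arXiv:2106.14756, 2021.

[13] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS'10*, 2010.

[14] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva, "PREM: Privately answering statistical queries with relative error," in *COLT'25*, 2025.

[15] X. He, A. Machanavajjhala, and B. Ding, "Blowfish privacy: Tuning privacy-utility trade-offs using policies," in *SIGMOD'14*, 2014.

[16] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke, "Algorithms with more granular differential privacy guarantees," in *ITCS'23*, 2023.

[17] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[18] A. Blum and Y. Mansour, "From external to internal regret," *Journal of Machine Learning Research*, 2007.

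[19] H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," in *COLT'21*, 2021.

[20] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," in *NeurIPS'23*, 2023.

[21] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, 1985.

[22] A. V. Goldberg, J. D. Hartline, and A. Wright, "Competitive auctions and digital goods," in *SODA'01*, 2001.

[23] I. Dinur and K. Nissim, "Revealing information while preserving privacy," in *PODS'03*, 2003.

[24] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS'15*, 2015.

[25] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.
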